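# A short analysis of accelerated federated optimization under second-order similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated optimization, $M$ clients minimize the average of their losses, and the cost is the number of vectors they exchange with a server. Khaled and Jin proved that under $\delta$-second-order similarity and $\mu$-strong convexity, Catalyzed SVRP reaches accuracy $\epsilon$ with $\tilde{\mathcal O}\big((M+M^{3/4}\sqrt{\delta/\mu})\log\frac1\epsilon\big)$ expected communications. We give a short, self-contained proof of this theorem for the same algorithm, using no convergence theorem for Catalyst. We evaluate the usual potential at the exact solutions of the subproblems, after which two triangle inequalities control all inner errors. We also give a second proof of the communication bound, for a variant that starts and stops its inner runs differently. In that variant, one epoch of SVRP satisfies the inequality of an exact proximal step in expectation. No errors remain to be controlled, and both the smoothness assumption and the extra logarithm disappear.

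## 1 Introduction

Federated learning trains a model on data that stays with its owners. The underlying optimization problem is

$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1M\sum_{m=1}^M f_m(x)\Big],\tag{1}$$

where only client $m$ can access the differentiable loss $f_m$. Messages are expensive compared with local work, so methods are judged by their *communication complexity*. One vector sent between the server and one client counts as one communication. Sampling a single client at a time is especially effective when the losses have similar curvature, in the following sense.

**Assumption 1** (Second-order similarity). For all $x,y\in\mathbb R^d$,

$$\frac1M\sum_{m=1}^M\big\|\nabla (f_m-f)(x)-\nabla (f_m-f)(y)\big\|^2\le\delta^2\|x-y\|^2 .$$

Khaled and Jin (2023) introduced the stochastic variance-reduced proximal point method (SVRP) for this setting and accelerated it with Catalyst (H. Lin et al., 2015). Their main result, Theorem 3 of their paper, assumes in addition that every $f_m$ is $\mu$-strongly convex and that $f$ is $L$-smooth. It states that, with suitable parameters, Catalyzed SVRP reaches accuracy $\epsilon$ at an expected communication cost of

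$$\tilde{\mathcal O}\Big(\Big(M+M^{3/4}\sqrt{\delta/\mu}\Big)\log\frac1\epsilon\Big).\tag{2}$$

Their proof shows that SVRP contracts distances and uses smoothness to convert this into a bound on function values. It then imports two results about Catalyst. One analyzes acceleration under a schedule of inner tolerances. The other shows that a warm-started solver meets the schedule. Much of the work lies in these two results, which leads to our question:

> *Can the rate of Catalyzed SVRP be proved directly, without the general theory of inexact acceleration?*

### 1.1 Contributions

We show that it can, using only the textbook inequalities listed in Appendix A.

- **A short proof of the original theorem (Theorem 2).** We keep the algorithm as it is, including its warm start, momentum and fixed inner budget. The distance bound for SVRP enters the outer analysis directly, so we need no conversion to function values, tolerance schedule or estimate sequence. The inner budget no longer depends on $L$. We also reprove the rate of SVRP, with inexact proximal steps, by one induction (Theorem 1).
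- **A proof with no error terms (Theorem 3).** If each inner run starts at the extrapolated point and lasts one epoch, the analysis of the *exact* accelerated proximal point method applies unchanged. This gives (2) in function value, without smoothness or an extra logarithmic factor. This proof does not use Theorems 1 and 2.

## 2 Related work

| Proof | Algorithm | Ingredients of the acceleration argument |
|---|---|---|
| Khaled and Jin (2023), using H. Lin et al. (2015) | Catalyzed SVRP | Conversion by smoothness, tolerance schedule, inexact estimate sequence, warm-start bound |
| The same, using Kulunchakov and Mairal (2019) instead | Catalyzed SVRP | Conversion by smoothness, tolerance schedule, accumulated-error bound, warm-start bound over three past iterates |
| D. Lin et al. (2023) | AccSVRS | Bregman epoch inequality, sampled gradient mapping, coupling with a mirror step |
| **Theorem 2** | Catalyzed SVRP | Lemma 1, two triangle inequalities |
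| **Theorem 3** | One-epoch variant | Lemma 1, one telescoping sum (Lemma 2) |

*Table 1: Routes to the bound (2). Lemma 1 is the three-line calculation for exact proximal steps.*

**Optimization under Assumption 1.** Methods with full participation range from DANE (Shamir et al., 2014) to the optimal sliding method of Kovalev et al. (2022). With client sampling, Richtárik et al. (2024) simplified the analysis of SVRP for exact proximal steps but did not treat acceleration. D. Lin et al. (2023) obtained (2) without smoothness or the extra logarithm for a different method, AccSVRS, and proved a nearly matching lower bound. The order of the bound in Theorem 3 is therefore known, and their result allows nonconvex clients, which ours do not. Wang (2026) treats capped participation by adapting their proofs and by invoking Catalyst. The one-step estimate (9) below is that of Khaled and Jin, and we rederive it.

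**Inexact accelerated proximal point methods.** Lemma 1 is a form of the classical calculation of Nesterov (see Nesterov, 2018) and Güler (1992). The shortest earlier route to the original theorem that we know uses Propositions 4 and 5 of Kulunchakov and Mairal (2019) for the outer loop. Errors that add to the square root of a potential appear in Schmidt et al. (2011). H. Lin et al. (2018) view Catalyst as a perturbation of an exact method on the Moreau envelope. Our addition is a way to close the argument: the exact-step inequality also bounds the warm-start distance, so a single scalar quantity contracts.

**Acceleration from one epoch.** Lan and Li (2023) remove the Catalyst logarithm for gradient methods. They start the inner solver at the proximal center and require an inequality against every comparison point. Inequality (3) below is of their type. Geometric epoch lengths were used by Lei and Jordan (2017), and for acceleration by Allen-Zhu (2018) and D. Lin et al. (2023). Offsetting variance by a pull toward the anchor is in the spirit of Katyusha (Allen-Zhu, 2017). Lemma 2 combines these ideas with the observation that Catalyst's regularizer exactly cancels the variance bound of SVRP.

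## 3 Preliminaries

A function $h$ is $\lambda$-strongly convex if $h-\frac\lambda2\|\cdot\|^2$ is convex.

**Assumption 2.** Each $f_m$ is $\mu$-strongly convex, with $\mu>0$.

We write $x_*$ for the minimizer of $f$ and set $\Delta=f(x_0)-f(x_*)$. We take $\delta>0$. If Assumption 1 holds with $\delta=0$, one can use $\delta=\mu$ without changing the order of (2). The proximal operator is

$$\operatorname{prox}_{\eta h}(x)=\arg\min_z\Big[h(z)+\frac1{2\eta}\|z-x\|^2\Big],$$

and a *$b$-approximation* of it is any point within squared distance $b$ of this minimizer.

## 4 Algorithms and theory

We first isolate the property of a proximal step that momentum uses. We then treat SVRP, Catalyzed SVRP and the one-epoch variant. Complete proofs are in the supplementary material.

### 4.1 Basics: proximal steps and momentum

Fix $\kappa\ge0$ and $y\in\mathbb R^d$. Call a possibly random point $x^+$ a *$\kappa$-step from $y$* if

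$$\mathbb E\Big[f(x^+)+\frac{\mu+\kappa}2\|x^+-u\|^2\Big]\le f(u)+\frac\kappa2\|y-u\|^2\quad\text{for every fixed }u\in\mathbb R^d.\tag{3}$$

By strong convexity, the minimizer of $f+\frac\kappa2\|\cdot-y\|^2$ is a $\kappa$-step from $y$.

**Lemma 1** (Momentum). *Let $f$ be $\mu$-strongly convex, with coordinates chosen so that $x_*=0$. Define*

$$s=\sqrt{\frac{\mu}{\mu+\kappa}},\qquad \phi(x)=\frac{2\,(f(x)-f(0))}{\mu+\kappa},\qquad \Phi(x,y)=\phi(x)+\|(1+s)y-x\|^2 .$$

*If $x^+$ is a $\kappa$-step from $y$, then for every $x\in\mathbb R^d$,*

$$\mathbb E\big[\phi(x^+)+\|x^+-(1-s)x\|^2\big]\le(1-s)\,\Phi(x,y).$$

The lemma assumes no relation between $x$ and $y$. In particular, $x$ can be a point that the algorithm never computes.

### 4.2 The SVRP algorithm

> **Algorithm 1: SVRP** (Khaled and Jin, 2023)
>
> **Data:** starting point $x_0=w_0$, stepsize $\eta>0$, probability $p\in(0,1]$, accuracy $b\ge0$, budget $K$.
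>
> For $k=0,\dots,K-1$:
> 1. Independently draw $m_k$ uniformly from $\{1,\dots,M\}$ and $c_k\sim\mathrm{Bernoulli}(p)$.
> 2. Put $g_k=\nabla f(w_k)-\nabla f_{m_k}(w_k)$.
> 3. Let $x_{k+1}$ be a $b$-approximation of $\operatorname{prox}_{\eta f_{m_k}}(x_k-\eta g_k)$, computed without reference to $c_k$.
> 4. Put $w_{k+1}=x_{k+1}$ if $c_k=1$, and $w_{k+1}=w_k$ otherwise.

**Theorem 1** (SVRP). *Let Assumptions 1 and 2 hold and let $2\eta\delta^2\le\mu$. Put $\theta=\frac{\eta\mu}{1+\eta\mu}$ and $\tau=\min\{\theta/4,\,p/2\}$. Then*

$$\mathbb E\|x_k-x_*\|^2\le B_k:=\max\big\{(1-\tau)^k\|x_0-x_*\|^2,\ 9b/\theta^2\big\}.$$

**Communication complexity.** A step costs 2 communications. Setting an anchor $w$ costs $3M$: the server broadcasts $w$, collects the gradients and broadcasts their mean. For $p=1/M$, a run therefore costs at most $3M+5K$ in expectation.

**Comparison with the original bound.** Take $\eta=\mu/(2\delta^2)$, $p=1/M$ and $b\le\theta^2\epsilon/9$. Then $\mathbb E\|x_K-x_*\|^2\le\epsilon$ as soon as

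$$K\ge\max\{4+8\delta^2/\mu^2,\ 2M\}\,\log\big(\|x_0-x_*\|^2/\epsilon\big).$$

This contains Theorem 2 of Khaled and Jin. Indeed, with $a=\eta\mu$, their tolerance is at most $\theta^2\epsilon\,\frac{a}{2(1+a)(1+2a)}\le\theta^2\epsilon/10$.

### 4.3 Accelerating SVRP with Catalyst

> **Algorithm 2: Catalyzed SVRP**
>
> **Data:** starting point $x_0=y_0$, parameters $\gamma$ and $s$, the parameters of SVRP, budget $T$.
>
> For $t=1,\dots,T$:
> 1. Run $K$ steps of SVRP from $x_{t-1}$ on the losses $f_m+\frac\gamma2\|\cdot-y_{t-1}\|^2$, whose average we denote by $h_t$. Call the output $x_t$.
> 2. Put $y_t=x_t+\frac{1-s}{1+s}(x_t-x_{t-1})$.

With $s=\sqrt{\mu/(\mu+\gamma)}$, this is Algorithm 3 of Khaled and Jin. Their recursion for $\alpha_t$ starts at its fixed point $s$, so their momentum $\beta_t$ always equals $\frac{1-s}{1+s}$. We use the parameters

$$\gamma=\frac\delta{\sqrt M},\qquad\eta=\frac1{2\delta\sqrt M},\qquad p=\frac1M,\qquad b=0.\tag{4}$$

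**Theorem 2** (Catalyzed SVRP). *Let Assumptions 1 and 2 hold. Run Algorithm 2 with the parameters (4), $s=\sqrt{\mu/(\mu+\gamma)}$ and $K=\lceil24M\log(32/s)\rceil$. Then*

$$\mathbb E\|x_T-x_*\|^2\le\frac{4\Delta}\mu\,e^{-sT/2}.\tag{5}$$

*If $f$ is also $L$-smooth and $0<\epsilon\le\Delta$, then $\mathbb E f(x_T)-f(x_*)\le\epsilon$ is reached at an expected communication cost of*

$$\mathcal O\Big(\Big(M+M^{3/4}\sqrt{\delta/\mu}\Big)\,\log\Big(2+\frac{\delta}{\mu\sqrt M}\Big)\,\log\frac{2L\Delta}{\mu\epsilon}\Big).$$

**Comparison with the original theorem.** This is (2), for the same algorithm and under the same hypotheses. Smoothness is used only at the end, to turn (5) into a function value. The proof also covers the original choices $\gamma=\max\{\delta/\sqrt M-\mu,0\}$ and $\eta=(\mu+\gamma)/(2\delta^2)$. Appendix F allows $b>0$, an extension that Khaled and Jin expected but did not prove.

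**Idea of the proof.** Let $u_t$ be the exact minimizer of $h_t$. However inaccurate the earlier inner runs were, $u_t$ is an exact proximal step from $y_{t-1}$. Lemma 1 therefore applies to $\Phi(u_{t-1},y_{t-1})$ with no error. The errors $x_t-u_t$ enter only through the linear extrapolation formula, where the triangle inequality handles them.

### 4.4 Removing the inner error

By an *epoch* we mean a run of SVRP that stops at the first $k$ with $c_k=1$ and returns $x_{k+1}$. Its anchor never moves, and for $p=1/M$ it costs $5M$ communications in expectation.

**Lemma 2** (One epoch is a proximal step). *Let Assumptions 1 and 2 hold and fix $y\in\mathbb R^d$. Run one epoch from $y$, with the parameters (4), on the losses $f_m+\frac\gamma2\|\cdot-y\|^2$. Its output is a $3\gamma$-step from $y$.*

The epoch need not solve its subproblem accurately. It suffices that it satisfies (3) with three times the regularization parameter.

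**Theorem 3** (One-epoch variant). *Let Assumptions 1 and 2 hold. In Algorithm 2, replace each inner run by one epoch started at $y_{t-1}$. Use the parameters (4) and $s=\sqrt{\mu/(\mu+3\gamma)}$. Then*

$$\mathbb Ef(x_T)-f(x_*)\le2(1-s)^T\Delta.$$

*Hence accuracy $\epsilon\in(0,\Delta]$ is reached at an expected communication cost of at most*

$$5M\Big\lceil\sqrt{1+\tfrac{3\delta}{\mu\sqrt M}}\,\log\tfrac{2\Delta}\epsilon\Big\rceil=\mathcal O\Big(\Big(M+M^{3/4}\sqrt{\delta/\mu}\Big)\log\frac{2\Delta}\epsilon\Big).$$

## 5 Conclusion

The rate of Catalyzed SVRP follows from a distance bound for SVRP, the momentum calculation for exact steps, and the triangle inequality. With a different start and stopping rule for the inner runs, the momentum calculation applies with no error at all. We do not know whether the extra logarithm in Theorem 2 can be removed while keeping the warm start $x_{t-1}$.

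---

# Supplementary Material

## A Basic facts and notation

Translations do not affect the algorithms, so we take $x_*=0$ throughout. For a random vector $X$ we write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, which satisfies the triangle inequality.

If $h$ is $\lambda$-strongly convex with minimizer $z$, then for all $u$ and all $s\in[0,1]$,

$$h(z)+\tfrac\lambda2\|z-u\|^2\le h(u),\tag{6}$$

$$h((1-s)u+sz)\le(1-s)h(u)+sh(z)-\tfrac\lambda2s(1-s)\|u-z\|^2.\tag{7}$$

If $h$ is also differentiable, then $\langle\nabla h(u)-\nabla h(v),u-v\rangle\ge\lambda\|u-v\|^2$. Finally, any function $r$ with an $\ell$-Lipschitz gradient satisfies $|r(u)-r(v)-\langle\nabla r(v),u-v\rangle|\le\frac\ell2\|u-v\|^2$.

## B Algorithm-independent results

The function $\phi$ of Lemma 1 is $2s^2$-strongly convex, with minimum $\phi(0)=0$. Hence (6) gives

$$s^2\|x\|^2\le\phi(x),\qquad\text{and so}\qquad\Phi(x_0,x_0)\le2\phi(x_0)=4s^2\Delta/\mu.\tag{8}$$

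**Proof of Lemma 1.** Put $z=(1+s)y-x$, so that $y-(1-s)x=\frac{z+s^2x}{1+s}$. Then

$$\begin{aligned}
\mathbb E\big[\phi(x^+)+\|x^+-(1-s)x\|^2\big]
&\le\phi((1-s)x)+(1-s^2)\|y-(1-s)x\|^2\\
&\le(1-s)\Big[\phi(x)-s^3\|x\|^2+\frac{\|z+s^2x\|^2}{1+s}\Big]\\
&\le(1-s)\big[\phi(x)+\|z\|^2\big].
\end{aligned}$$

The first line is (3) at $u=(1-s)x$, rescaled by $2/(\mu+\kappa)$. The second is (7). The third is Young's inequality, $\|z+s^2x\|^2\le(1+s)\|z\|^2+(1+\frac1s)s^4\|x\|^2$. ∎

## C Proofs for SVRP

**Proof of Theorem 1.** We show by induction that $\mathbb E\|x_k\|^2\le B_k$ and $\mathbb E\|w_k\|^2\le2B_k$. Both bounds hold for $k=0$.

Let $\tilde x$ be the exact proximal point at step $k$, and put $\xi=g_k+\nabla f_{m_k}(0)-\nabla f(0)$. Since $\nabla f(0)=0$, the optimality condition for $\tilde x$ reads

$$\tilde x+\eta\big[\nabla f_{m_k}(\tilde x)-\nabla f_{m_k}(0)\big]=x_k-\eta\xi.$$

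Take the inner product with $\tilde x$. Strong convexity and Cauchy–Schwarz give $(1+\eta\mu)\|\tilde x\|\le\|x_k-\eta\xi\|$. Given the past, $\xi$ has mean zero, and by Assumption 1 its second moment is at most $\delta^2\|w_k\|^2$. Therefore

$$(1+\eta\mu)^2\,\mathbb E\|\tilde x\|^2\le\mathbb E\|x_k\|^2+\eta^2\delta^2\,\mathbb E\|w_k\|^2.\tag{9}$$

By the induction hypothesis and $2\eta\delta^2\le\mu$, the right side is at most $(1+\eta\mu)B_k$. Thus $\mathbb E\|\tilde x\|^2\le(1-\theta)B_k$. Since $\sqrt b\le\frac\theta3\sqrt{B_k}$ and $(1-\tau)B_k\le B_{k+1}$, we obtain

$$\mathbb E\|x_{k+1}\|^2\le\big(\|\tilde x\|_{L^2}+\sqrt b\big)^2\le\big(1-\tfrac\theta2+\tfrac\theta3\big)^2B_k\le\big(1-\tfrac\theta4\big)B_k\le B_{k+1},$$

$$\mathbb E\|w_{k+1}\|^2=p\,\mathbb E\|x_{k+1}\|^2+(1-p)\,\mathbb E\|w_k\|^2\le(2-p)B_k\le2B_{k+1}.\qquad∎$$

## D Proofs for Catalyzed SVRP

**Proof of Theorem 2.** Use the notation of Lemma 1 with $\kappa=\gamma$. Let $u_0=x_0$ and $u_t=\arg\min h_t$ for $t\ge1$. Define

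$$e_t=x_t-u_t,\qquad D_t=\|e_t\|_{L^2},\qquad V_t=\sqrt{\mathbb E\,\Phi(u_t,y_t)},\qquad S_t=V_t+2D_t.$$

We show that $S_t$ contracts.

*Inner loop.* The regularized losses are $(\mu+\gamma)$-strongly convex. They satisfy Assumption 1 with the same $\delta$, because the common quadratic cancels. Moreover, $2\eta\delta^2\le\mu+\gamma$ and $\eta(\mu+\gamma)\ge\frac1{2M}$. So Theorem 1 applies, conditionally on the past, with $\theta\ge\frac1{3M}$ and $\tau\ge\frac1{12M}$. By the choice of $K$,

$$D_t\le\tfrac s{32}\,\|x_{t-1}-u_t\|_{L^2}.\tag{10}$$

*Outer loop.* Put $v_t=u_t-(1-s)u_{t-1}$. For every realization, $u_t$ is a $\gamma$-step from $y_{t-1}$, by (6). Lemma 1 with $x=u_{t-1}$ therefore gives

$$\mathbb E\big[\phi(u_t)+\|v_t\|^2\big]\le(1-s)V_{t-1}^2.\tag{11}$$

The definitions and the update $(1+s)y_t=2x_t-(1-s)x_{t-1}$ give two identities:

$$x_{t-1}-u_t=e_{t-1}+su_{t-1}-v_t,\qquad\quad(1+s)y_t-u_t=v_t+2e_t-(1-s)e_{t-1}.$$

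In the first, $su_{t-1}$ and $v_t$ each have $L^2$ norm at most $V_{t-1}$, by (8) and (11). The triangle inequality in (10) then yields

$$D_t\le\tfrac s{32}(D_{t-1}+2V_{t-1})\le\tfrac s{16}S_{t-1}.$$

By the second, $V_t$ is the $L^2$ norm of the vector $\big(\sqrt{\phi(u_t)},\,v_t\big)+\big(0,\,2e_t-(1-s)e_{t-1}\big)$ in $\mathbb R^{1+d}$. The triangle inequality, (11) and $s\le1$ yield

$$V_t\le\big(1-\tfrac s2\big)V_{t-1}+D_{t-1}+2D_t\le\big(1-\tfrac s2\big)S_{t-1}+2D_t.$$

Combining the two bounds,

$$S_t\le\big(1-\tfrac s2\big)S_{t-1}+4D_t\le\big(1-\tfrac s4\big)S_{t-1}.\tag{12}$$

By (8), we have $s\|x_T\|_{L^2}\le V_T+D_T\le S_T$ and $S_0^2\le4s^2\Delta/\mu$. This proves (5).

*Communication.* If $f$ is $L$-smooth, then $f(x_T)-f(0)\le\frac L2\|x_T\|^2$. So $T=\lceil\frac2s\log\frac{2L\Delta}{\mu\epsilon}\rceil$ outer iterations suffice. They cost at most $(3M+5K)T$ in expectation, and $1/s\le1+M^{-1/4}\sqrt{\delta/\mu}$ gives the stated bound. ∎

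This completes the proof of the theorem of Khaled and Jin. The remaining sections are not needed for it.

## E Proofs for the one-epoch variant

**Proof of Lemma 2.** Fix $u$, and put

$$h=f+\tfrac\gamma2\|\cdot-y\|^2,\qquad r_m(z)=(f_m-f)(z)-\langle\nabla(f_m-f)(y),z\rangle.$$

The functions $r_m$ sum to zero. Assumption 1 gives $\frac1M\sum_m\|\nabla r_m(z)\|^2\le\delta^2\|z-y\|^2$. Keeping a single term of the sum in Assumption 1 shows that each $\nabla r_m$ is Lipschitz with constant $\delta\sqrt M=\frac1{2\eta}$.

Let $z_0=y,z_1,z_2,\dots$ be the SVRP iterates with the anchor held at $y$ forever. The epoch returns $z_N$, where $N$ is independent of this sequence and $\Pr(N=k+1)=p(1-p)^k$.

Write $m=m_k$. The point $z_{k+1}$ minimizes $h+r_m+\frac1{2\eta}\|\cdot-z_k\|^2$, which is $(\mu+\gamma+\frac1\eta)$-strongly convex by Assumption 2. By (6),

$$h(z_{k+1})+r_m(z_{k+1})+\tfrac1{2\eta}\|z_{k+1}-z_k\|^2+\tfrac{\mu+\gamma+1/\eta}2\|z_{k+1}-u\|^2\le h(u)+r_m(u)+\tfrac1{2\eta}\|z_k-u\|^2.$$

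The Lipschitz bound and Young's inequality give

$$\begin{aligned}
r_m(z_{k+1})+\tfrac1{2\eta}\|z_{k+1}-z_k\|^2&\ge r_m(z_k)+\langle\nabla r_m(z_k),z_{k+1}-z_k\rangle+\tfrac1{4\eta}\|z_{k+1}-z_k\|^2\\
&\ge r_m(z_k)-\eta\|\nabla r_m(z_k)\|^2.
\end{aligned}$$

Substitute this and take expectations, which are finite because each $z_k$ takes finitely many values. Both $r_m(z_k)$ and $r_m(u)$ have mean zero, and $\eta\delta^2=\gamma/2$. With $\psi_k=\mathbb E\big[\frac\gamma2\|z_k-y\|^2+\frac1{2\eta}\|z_k-u\|^2\big]$, the result is

$$\mathbb E\big[f(z_{k+1})+\tfrac{\mu+\gamma}2\|z_{k+1}-u\|^2\big]+\psi_{k+1}\le h(u)+\psi_k.$$

Here the first term of $\psi_{k+1}$ comes from the regularizer in $h$, and the first term of $\psi_k$ comes from the variance.

Since $\frac p{2\eta}=\gamma$, we have $p\psi_{k+1}\ge\gamma\,\mathbb E\|z_{k+1}-u\|^2$. Hence

$$\mathbb E\big[f(z_{k+1})+\tfrac{\mu+3\gamma}2\|z_{k+1}-u\|^2\big]\le h(u)+\psi_k-(1-p)\psi_{k+1}.$$

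Multiply by $p(1-p)^k$ and sum over $k\ge0$, which is legitimate because $f$ is bounded below. The $\psi$ terms telescope, with partial sums at most $p\psi_0=\gamma\|y-u\|^2$. Therefore

$$\mathbb E\big[f(z_N)+\tfrac{\mu+3\gamma}2\|z_N-u\|^2\big]\le h(u)+\gamma\|y-u\|^2=f(u)+\tfrac{3\gamma}2\|y-u\|^2.\qquad∎$$

**Proof of Theorem 3.** Take $\kappa=3\gamma$. The extrapolation step says that $(1+s)y_t-x_t=x_t-(1-s)x_{t-1}$. Lemmas 1 and 2, applied conditionally on the past, therefore give

$$\mathbb E\,\Phi(x_t,y_t)\le(1-s)\,\mathbb E\,\Phi(x_{t-1},y_{t-1}).$$

By (8), $\mathbb E\phi(x_T)\le2(1-s)^T\phi(x_0)$, which is the first claim. For the second, take $T=\lceil s^{-1}\log(2\Delta/\epsilon)\rceil$ epochs, each of expected cost $5M$. ∎

## F Extension to inexact steps and the constrained setting

**Inexact steps in Theorem 2.** If $b>0$, Theorem 1 adds at most $3\sqrt b/\theta\le9M\sqrt b$ to the right side of (10). This adds $36M\sqrt b$ to the last bound in (12). Summing the geometric series gives

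$$\|x_T-x_*\|_{L^2}\le2\sqrt{\Delta/\mu}\;e^{-sT/4}+144M\sqrt b/s^2.$$

**Constraints.** Let $F=f+R$, where $R$ is proper, closed and convex and $R(x_0)<\infty$. Add $R$ to every client's proximal problem, and translate the minimizer of $F$ to $0$.

The left side of the optimality condition in Appendix C gains the term $\eta(v+\nabla f(0))$ for some $v\in\partial R(\tilde x)$. Its inner product with $\tilde x$ is nonnegative, because $-\nabla f(0)\in\partial R(0)$. So Theorem 1 is unchanged.

In the other proofs, replace $f$ by $F$ in (3), $\phi$, $h_t$, $h$ and $\Delta$, and leave $r_m$ as it is. Inequalities (6) and (7) need no differentiability, so the distance bound (5) and Theorem 3 hold for $F$.
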